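# Verified Retraining Can Return the Original Model: $d+O(1)$ Retained Examples Suffice in Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof of retraining lets a verifier replay every step that a model provider took after a deletion request. Zhang, Chen, Shen and Li (2024) showed that a provider who chooses the batches can pass this check and still approximately optimize the loss on the undeleted dataset. We determine how far this attack can be pushed for least squares with $d$ isotropic Gaussian features and Gaussian label noise.

With probability arbitrarily close to one, $d+O(1)$ retained examples let the provider move stochastic gradient descent from any polynomially bounded initialization to *exactly* any polynomially bounded target, including the original model. This holds under any learning-rate cap $\gamma$ and takes $\mathrm{poly}(d)/\gamma$ steps. If every rate must equal $\gamma$, the error is at most $\gamma\cdot\mathrm{poly}(d)$. Fewer than $d$ examples do not suffice.

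We also find the sharp threshold for attacks that use a fixed sampling distribution, as nearest-neighbor substitution does. For linear Gaussian data with 10% deleted, they need about $1.40d$ retained examples to recover the original least-squares model.

## 1 Introduction

Data owners can ask a provider to remove their records from a trained model. The reference way to comply is to retrain on the remaining data. Since the provider may prefer the model it already has, owners need evidence of compliance. Reproducing verification asks for a log of the retraining run, replays each update, and checks that no deleted record was used.

Zhang et al. (2024) showed that an exact replay leaves room for cheating. Their provider samples from the original dataset and replaces each deleted example by its nearest retained neighbor in the same class. For smooth Lipschitz losses, their Proposition 4.3 bounds the average squared gradient of the original loss along this run. The bound contains a term proportional to the largest nearest-neighbor distance, which survives as the learning rate tends to zero. For Gaussian features, that distance is of order $\sqrt d$ unless the dataset is exponentially large in $d$. This leads to our question:

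> *How much retained data does a provider need to get the original model back while passing an exact replay?*

A natural guess is $2d$ examples, the number of random directions needed to positively span $\mathbb R^d$ (Wendel, 1962; Cover, 1965). For Gaussian least squares, the answer is $d+O(1)$. Although every step moves the model toward fitting its example, the provider can first carry it very far away. On the way back, it controls the signs of the residuals, and with them the directions in which it can move.

Our contributions are as follows.

- **Exact recovery.** With Gaussian features, noisy labels and $d+O(1)$ retained examples, a provider who chooses batches and may shorten steps can end a valid proof at any polynomially bounded model. The deleted data are arbitrary.
- **Optimality.** This number of examples is optimal up to the additive constant.
- **A sharp limit for substitution attacks.** For linear Gaussian data in proportional dimensions, we determine when a fixed sampling distribution can recover the original model. The threshold lies strictly between $d$ and $2d$ retained examples.

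The constants in the first result are very large. It describes what a valid proof can certify, and we do not offer it as a practical attack. We report no experiments.

## 2 Related Works

### 2.1 Machine Unlearning and Its Verification

Exact unlearning aims to match a model trained without the deleted records (Cao and Yang, 2015; Bourtoule et al., 2021). We use the two categories of verification identified by Zhang et al. (2024).

**Backdoor Verification.** The owner plants a trigger and tests whether it disappears after deletion (Sommer et al., 2022). Such a test examines only the deployed model.

**Reproducing Verification.** The verifier replays a training log (Jia et al., 2021). Thudi et al. (2022) introduced forging, in which other data approximately reproduce recorded updates. Later work showed that matching an individual update is difficult (Baluta et al., 2023; Suliman et al., 2024). The sets of data that forge one or several steps also have small volume (Dixit et al., 2025; Hui et al., 2026). These results do not constrain our provider, who matches only the final model and reuses a fixed set of examples many times.

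### 2.2 Steering a Learner by Selecting Examples

Shumailov et al. (2021) demonstrated attacks through batch order. Sequential machine teaching steers a gradient learner to a target, with guarantees when examples can be synthesized or rescaled, or come from a sufficiently rich pool (Liu et al., 2017; Lessard et al., 2019). Our examples are unmodified and barely outnumber the parameters.

For squared loss, a step on one example is a relaxed projection onto a hyperplane. Arbitrary sequences of projections onto finitely many hyperplanes stay bounded (Aharoni et al., 1984; Meshulam, 1996), and weighted least-squares solutions lie in the convex hull of the vertices of the arrangement (Ben-Tal and Teboulle, 1990). These results bound the reachable models from outside. We show that the reachable set contains a large ball, and we know of no earlier result of this kind near $d$ examples.

Our proofs borrow the moving constraints of Moreau's (1977) sweeping process, an iterative correction in the style of Lyubarskii and Vershynin (2010), and the conic phase-transition theorem of Amelunxen et al. (2014).

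## 3 Threat Model

The adversary is the model provider. The verifier prescribes the initialization and a cap on the learning rate, and replays every step with zero tolerance in exact arithmetic.

**Adversary's Goal.** The provider wants the verified run to end at a model $w^*$ of its choice. This may be the original model, or any other model computed from the full dataset.

**Adversary's Knowledge.** The provider knows the data and the initialization. As in Zhang et al. (2024), it chooses the batches.

## 4 Methodology

### 4.1 Preliminary

**Notation.** The original dataset has $N$ examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, of which $n$ are retained. The residual of example $i$ is $r_i(w)=\langle x_i,w\rangle-y_i$, and its loss is $r_i(w)^2/2$. The smoothness constant is $L=\max_i\|x_i\|^2$, taken over the retained examples.

**Proof of Retraining.** We specialize the definition of Zhang et al. (2024) to zero tolerance.

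**Definition 4.1.** A *valid proof of retraining* is a sequence
$$w_t=w_{t-1}-\frac{\gamma_t}{|\mathcal B_t|}\sum_{i\in\mathcal B_t}r_i(w_{t-1})x_i,\qquad t=1,\dots,T,$$
where $\gamma_t>0$ and every batch $\mathcal B_t$ consists of retained examples.

Our construction uses batches of size one. When batches are drawn with replacement, repeating the example gives any other size.

**Data Models.** In the *Gaussian design*, the retained features are independent $\mathcal N(0,I_d)$ vectors and $y_i=f_i+\sigma\xi_i$. Here $\sigma>0$, the $f_i$ are arbitrary functions of these features, and the $\xi_i$ are standard normals independent of each other and of the features. Nothing is assumed about the deleted data.

In the *linear Gaussian model*, all $N$ examples are generated this way, with $f_i=\langle x_i,\theta\rangle$. The deleted indices are fixed in advance, and the original model is the least-squares solution on all $N$ examples.

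### 4.2 First Adversarial Method (Steering)

Call an example *pinned* while its residual is kept at zero. The model can be displaced along a pinned example in either direction, provided that the pinned residuals stay zero. Along any other example, only one direction is available.

Write the difference between the current model and a destination in a basis of $d$ examples. We must bring all $d$ coefficients to zero. We keep most examples pinned and give a small *reserve* of examples large positive coefficients. Lowering the reserve coefficients by suitably unequal amounts sets the coefficients of a whole block of pinned examples to prescribed values. This costs a factor of three in scale. The blocks grow geometrically, so the total cost is polynomial in $d$. We pay for it in advance by traveling to a very distant intersection of $d$ hyperplanes $\{r_i=0\}$.

> **Algorithm 1: Steering-based adversarial unlearning**
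> 1. Choose an anchor $w^\circ$ such that every nearby point can be moved exactly to $w^*$.
> 2. Fit $d$ examples whose hyperplanes meet far away.
> 3. Pin all but a constant number of basis examples, and create the reserve.
> 4. Unpin $O(\log d)$ successive blocks. Add a small part of each block to the reserve and set its other coefficients to zero.
> 5. Empty the reserve to reach $w^\circ$, and finish at $w^*$.

**Proposition 4.2.** *For every $K\ge0$ and $\delta\in(0,1)$ there are constants $j,C,d_0$ with the following property. Consider the Gaussian design with $d\ge d_0$, $n\ge d+j$ and $|f_i|\le\sigma d^K$. With probability at least $1-\delta$, the following hold simultaneously for all $w_0,w^*$ of norm at most $\sigma d^K$ and all $\gamma\in(0,1/L]$.*

1. *There is a valid proof of retraining from $w_0$ with $T\le d^C/\gamma$, all $\gamma_t\le\gamma$, and $w_T=w^*$.*
2. *There is one with $T\le d^C/\gamma$, all $\gamma_t=\gamma$, and $\|w_T-w^*\|\le\gamma\sigma d^C$.*

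Because the statement is simultaneous over targets, $w^*$ may depend on both the retained and the deleted data. Within this ball, any model that passes a backdoor test can therefore also be supplied with a valid proof.

Two elementary observations show that the number of examples is nearly optimal and that the loss matters.

**Proposition 4.3.**

1. *If $n<d$, every valid proof ends in the proper affine subspace $w_0+\operatorname{span}\{x_i:i\text{ retained}\}$. In the linear Gaussian model with $N>d$ and fixed $w_0$, the original model is almost surely outside this subspace.*
2. *Replace the squared loss by the logistic loss, with Gaussian features and independent uniform labels in $\{\pm1\}$. If $n\le(2-c)d$ for a fixed $c>0$, then with probability tending to one, all valid proofs stay in one half-space whose boundary contains $w_0$.*

### 4.3 Second Adversarial Method (Reweighting)

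Steering changes its selection rule over time. A simpler provider samples from one distribution $q$ on the retained data. If the features in the support of $q$ span $\mathbb R^d$, we call $q$ *spanning*. The objective being optimized then has a unique minimizer,
$$w_q=\arg\min_w\sum_iq_ir_i(w)^2.$$
Every fixed rule that replaces deleted examples by retained ones induces a fixed $q$. This includes the nearest-neighbor rule of Zhang et al. (2024), but not their random-search rule, which depends on the current iterate.

For $\kappa\in(0,1)$, define
$$\alpha_c(\kappa)=1-\min_{t\ge0}\left[\kappa(1+t^2)+\frac{1-\kappa}{\pi}\Big((1+t^2)\operatorname{arccot}t-t\Big)\right].$$

**Proposition 4.4.** *In the linear Gaussian model, let $d/N\to\alpha\in(0,1)$ and $1-n/N\to\kappa\in(0,1)$. Let $w^*$ be the original model. With probability tending to one:*

1. *If $\alpha<\alpha_c(\kappa)$, some spanning $q$ that is positive on every retained example has $w_q=w^*$.*
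2. *If $\alpha>\alpha_c(\kappa)$, every spanning $q$ has $\|w_q-w^*\|\ge c\sigma$, where $c=c(\alpha,\kappa)>0$.*

The bracket always exceeds $\kappa$. At $t=0$ it equals $(1+\kappa)/2$ and has negative derivative. Hence $(1-\kappa)/2<\alpha_c<1-\kappa$, and the critical ratio $n/d$ lies strictly between one and two. For example, $\alpha_c(0.1)\approx0.644$, which gives $n/d\approx1.40$. For ratios between one and this threshold, steering recovers the original model while every spanning distribution misses it by order $\sigma$.

All proofs are in Appendix A.

## 5 Conclusion

In Gaussian least squares with provider-chosen batches, exact replay stops restricting the final model, within a polynomially large ball, once the retained examples outnumber the parameters by a constant. Fixed sampling distributions need a constant factor more data, with a sharp threshold. The best additive constant, the shortest steering schedule and the case of anisotropic features remain open.

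## Impact Statement

These results identify an inference that auditors should not draw from a valid retraining log. The schedules we construct are too long for practical misuse. Appendix B discusses the consequences for verification.

## Appendix A: Proof

We use two standard facts about a matrix $G$ with independent standard normal entries.

- If $G$ is $a\times b$ with $a\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- If $G$ is $d\times d$, then $\Pr(s_{\min}(G)\le t)\le2.35\,t\sqrt d$ (Sankar et al., 2006).

We write $X_A$ for the matrix with rows $x_i$, $i\in A$, and $P_E$ for the orthogonal projection onto $E$. Inequalities between vectors are coordinatewise.

### A.1 Proof of Proposition 4.2

Rescale models and labels so that $\sigma=1$. Ignore surplus examples, so that $n=d+j$, and number the rest $0,\dots,n-1$. We call $[d]=\{1,\dots,d\}$ the *basis*. Put $F_A=\{w:r_i(w)=0\text{ for all }i\in A\}$.

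The constant $j\ge K+17$ is chosen in Step 7, and $d$ is sufficiently large. "Polynomial" means at most $d^C$, with $C$ depending only on $K$ and $j$.

#### Step 1: Following continuous paths

A *move* on example $i$ displaces the model along $x_i$ so that $r_i$ is multiplied by a factor in $[1/2,1]$.

A *legal path* has the form $w(t)=w(0)+X^\top(c(t)-c(0))$, where $c$ is absolutely continuous and
$$\dot c_i(t)\,r_i(w(t))\le0\quad\text{for all }i\text{ and almost all }t.$$
Its *length* is $\int\|\dot c\|_1\,dt$. Replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ changes neither the moves nor the legal paths.

**Lemma A.1.** *Suppose that $\|x_i\|^2\le\Lambda$ for all $i$, and that a legal path of length $\ell$ joins $w$ to $w'$. For every integer $Q\ge1$, at most $nQ$ moves take $w$ to within $3\ell\sqrt{\Lambda/Q}$ of $w'$.*

*Proof.* Cut the path into $Q$ arcs of length $\lambda=\ell/Q$. Start a guide point $p$ and an actual point $v$ at $w$. For each arc, let $a$ be the increment of $c$, and add the vectors $a_ix_i$ to $p$ one at a time. Thus $p$ ends at $w'$.

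If $a_i\ne0$, legality gives a time $t$ in the arc with $a_ir_i(w(t))\le0$. Since $p-w(t)=X^\top e$ with $\|e\|_1\le2\lambda$, we have
$$a_ir_i(p)\le2\Lambda\lambda|a_i|.$$
If $a_ir_i(v)\le-2\Lambda\lambda|a_i|$, then adding $a_ix_i$ to $v$ is a move, because $|a_i|\le\lambda$. We make this move, and $v-p$ is unchanged. Otherwise we leave $v$ in place, and $\|v-p\|^2$ increases by
$$2a_i\big(r_i(p)-r_i(v)\big)+a_i^2\|x_i\|^2\le9\Lambda\lambda|a_i|.$$
The total increase is at most $9\Lambda\ell^2/Q$. ∎

If $X_A$ has independent rows, the flow $\dot c_A=-r_A$ converges to the orthogonal projection onto $F_A$. Its residual decays at rate at least $s_{\min}(X_A)^2$. After reparametrization, it is a legal path of length at most
$$\sqrt d\,\|r_A(w(0))\|\,/\,s_{\min}(X_A)^2.\tag{1}$$

#### Step 2: General position and a distant vertex

For $i\in[d]$, let $\nu_i$ be a unit vector orthogonal to the other $d-1$ basis features.

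**Lemma A.2.** *For fixed $j$, the following hold with probability $1-o(1)$.*

- **(a)** *$d/2\le\|x_i\|^2\le2d$ and $|\langle x_i,x_0\rangle|\ge1/d$ for all $i$. Also $\|X\|\le3\sqrt d$ and $\|y\|\le d^{K+1}$.*
- **(b)** *$s_{\min}(X_{[d]})\ge1/d$, and $s_{\min}(X_A)\ge d^{-j-1}$ whenever $|A|=d$.*
- **(c)** *Every $w$ satisfies $\max_i|r_i(w)|\ge1/d$.*
- **(d)** *$|\langle\nu_i,\nu_d\rangle|\ge d^{-2}$ for all $i\in[d]$.*
- **(e)** *Some $d$ of the hyperplanes $\{r_i=0\}$ meet at a point $w_{\rm far}$ with $\|w_{\rm far}\|\ge d^{j-2}$.*

*Proof.* Parts (a) and (b) follow from the two matrix facts, Gaussian concentration and small-ball bounds, and union bounds. There are at most $n^j$ sets in (b).

For (c), choose a unit vector $z\in\ker X^\top$ as a function of $X$. Then $\|r(w)\|\ge|\langle z,y\rangle|$ for all $w$. Given $X$, this inner product is normal with variance one, so its absolute value exceeds $\sqrt n/d$ with probability $1-o(1)$.

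For (d), let $i<d$ and consider the plane orthogonal to the other $d-2$ basis features. In this plane, $\nu_i$ and $\nu_d$ are perpendicular to two independent isotropic vectors. The failure probability is therefore $O(d^{-2})$ for each $i$.

For (e), note that $\ker X^\top$ is a uniform $j$-dimensional subspace. We may realize it as the column space of a standard Gaussian $n\times j$ matrix $Z$, with $(X,Z)$ independent of $\xi$. Take $j$ disjoint groups of $g=\lfloor n/j\rfloor$ rows, and put $\tau=d^{1-j}$. For a set $J$ containing one row from each group, let $\mathcal E_J$ be the event that each of these rows is within $\tau$ of the span of the other $j-1$.

Write the last row as $z_j=\sum_{k<j}a_kz_k+te$, where $e$ is a unit normal to the other rows. The variable $t$ is standard normal and independent of $a$. The event $\mathcal E_J$ holds if $|t|\le\tau$ and all $|a_k|\ge1$. Hence $\pi:=\Pr(\mathcal E_J)\ge c_j\tau$ for a constant $c_j>0$.

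For $J'\ne J$, expose a row of $J'\setminus J$ last to get $\Pr(\mathcal E_J\cap\mathcal E_{J'})\le\pi\tau$. Disjoint sets give independent events, and each $J$ meets at most $jg^{j-1}$ others. By Chebyshev's inequality, the probability that no $\mathcal E_J$ occurs is at most
$$\frac1{g^j\pi}+\frac{j\tau}{g\pi}=o(1).$$

So, as functions of $Z$, we can choose $J$ and a unit vector $e$ with $\|Z_Je\|\le\tau$. Let $w_{\rm far}$ fit the $d$ examples outside $J$. Since $Z^\top X=0$,
$$|\langle Ze,y\rangle|=|\langle Z_Je,r_J(w_{\rm far})\rangle|\le\tau\|r(w_{\rm far})\|.$$
Given $(X,Z)$, the variable $\langle Ze,y\rangle$ is normal with variance $\|Ze\|^2$, which is at least $n/4$ with probability $1-o(1)$. Its absolute value is thus at least one with probability $1-o(1)$. Then $\|r(w_{\rm far})\|\ge d^{j-1}$, and (a) gives (e). ∎

We work on these events from now on.

#### Step 3: The anchor

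Fix a target $w^*$. By (c), choose $i_*$ with $|r_{i_*}(w^*)|\ge1/d$. By (a), for one of $t=0$ and $t=2d$, the point
$$w'=w^*+t\operatorname{sign}(r_{i_*}(w^*))\,x_{i_*}$$
satisfies $|r_0(w')|\ge1$. Flip the signs of examples so that $r_0(w')\ge1$ and $\langle x_i,x_0\rangle\ge1/d$ for all $i$. Define
$$w''=w'+d^{K+4}x_0,\qquad w^\circ=w''+\sum_{i\in[d]}x_i,\qquad\mathcal P=\{w''+X_{[d]}^\top c:c\in[0,2]^d\}.$$
On $\mathcal P$, every basis residual is at least $d^{K+3}-O(d^{K+2})\ge1$. By (b), $\mathcal P$ contains the ball of radius $1/d$ around $w^\circ$.

Starting anywhere in $\mathcal P$, set the coefficients $c_i$ to zero in turn, go along $x_0$ to $w'$, and then go along $x_{i_*}$ to $w^*$. Each displacement preserves the sign of its own residual and shrinks it by at most a polynomial factor. Each is therefore a composition of $O(\log d)$ moves. By Lemma A.1, **polynomially many moves take $w_0$ exactly to $w^*$, provided that there is a legal path of polynomial length from $w_0$ to $w^\circ$.** Steps 4–7 construct this path.

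For $A\subseteq[d]$, let $w_A$ be the projection of $w^\circ$ onto $F_A$. We have $\|w^\circ\|\le d^{K+5}$, and (b) gives $\|w_A-w^\circ\|\le d\|r(w^\circ)\|$. Hence
$$\|w_A\|,\quad\|w_A-w^\circ\|,\quad\|r(w_A)\|\ \le\ R:=d^{K+8}.\tag{2}$$

#### Step 4: The blocks

Put $\omega=1/200$. Let $\eta\le\omega^2/50$ be a sufficiently small absolute constant, and let $h_0\ge\eta^{-3}$ be a constant integer. Define
$$h_{t+1}=\min\{d,\ h_t+\lceil\eta^2h_t\rceil\},\qquad b_t=\lceil\eta h_t\rceil.$$
Let $S$ be the first index with $h_S=d$. Then $3^S\le d^{C_1}$ for an absolute constant $C_1$.

The pinned set at level $t$ is $A_t=\{1,\dots,d-h_t\}$. Fix a reserve $B_0\subseteq[d]\setminus A_0$ of size $b_0$. Form $B_{t+1}$ by adding $b_{t+1}-b_t$ fixed elements of $A_t\setminus A_{t+1}$ to $B_t$. These sets do not depend on the data. Put
$$E_t=\operatorname{span}\{x_i:i\in A_t\}^\perp,\qquad V_t=E_{t+1}\cap E_t^\perp.$$
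We drop the index $t$ when it is fixed.

**Lemma A.3.** *For absolute constants $C',c'>0$, with probability at least $1-C'e^{-c'h_0}$, property (i) holds at all levels $t\le S$, and (ii) and (iii) hold at all levels $t<S$.*

- **(i)** *$H:=X_BP_EX_B^\top=h(I+W)$ with $\|W\|\le\omega$.*
- **(ii)** *$\|X_B\mu\|_2\le2\sqrt b\,\|\mu\|$ and $\|X_B\mu\|_1\ge b\|\mu\|/4$ for all $\mu\in V$.*
- **(iii)** *$\big\|P_V\sum_{i\in B}\operatorname{sign}(\langle x_i,x_0\rangle)\,x_i\big\|\le\omega b$.*

*Proof.* All three properties are invariant under flipping examples, so we work with the original Gaussian features. Condition on $X_A$, which determines $E$ and $V$. We have $b\le2\eta h$ and $\dim V\le k:=\lceil\eta^2h\rceil\le2\eta b$.

The restrictions of $X_B$ to $E$ and to $V$ are standard Gaussian matrices. For small $\eta$, the singular-value bound gives (i) and the first part of (ii).

For a fixed unit $\mu$, we have $\|X_B\mu\|_1\ge b/2$ except with probability $e^{-c_0b}$, where $c_0>0$ is independent of $\eta$. Take a union bound over a $1/8$-net of the unit sphere of $V$, of size at most $17^k$. Passing to the whole sphere loses at most $b/4$, by the first part of (ii).

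For (iii), put $z=x_0/\|x_0\|$. The sum equals $\big(\sum_{i\in B}|\langle x_i,z\rangle|\big)z+\zeta$, where $\zeta\sim\mathcal N(0,bP_{z^\perp})$ given $x_0$. Except with probability $O(e^{-c'h})$,
$$\sum_{i\in B}|\langle x_i,z\rangle|\le b,\qquad\|P_Vz\|\le3\sqrt{k/d},\qquad\|P_V\zeta\|\le2\sqrt{bk}.$$
The norm in (iii) is then at most $5\sqrt{bk}\le\omega b$.

Each level thus fails with probability $O(e^{-c'h_t})$. Sum over the distinct integers $h_t\ge h_0$. ∎

#### Step 5: Unpinning one block

Fix a level and use the signs chosen in Step 3. For $c\in\mathbb R^B$, put
$$w[c]=w_A+P_EX_B^\top c.$$
This is the unique point of $F_A$ of the form $w^\circ+X_B^\top c+X_A^\top c_A$. Its reserve residuals are $Hc+o$, where $o=r_B(w_A)$.

Let $M_t=3^{S-t}R/\omega$. A *state of level $t$* is a point $w[c]$ with
$$c\ge M_t\mathbf 1,\qquad Hc+o\ge0,\qquad\|w[c]-w^\circ\|\le3dM_0.$$

**Lemma A.4.** *Assume (i)–(iii). A state of level $0$ exists. For $t<S$, every state of level $t$ is joined to a state of level $t+1$ by a legal path of polynomial length, uniformly in $t$.*

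*Proof.* Put $m=M_t/3$, so that $R\le\omega m$. For $l\in\mathbb R^B$, define
$$c(l)=\arg\min_{c\ge l}\ \tfrac12c^\top Hc+\langle o,c\rangle,\qquad s(l)=c(l)-l.$$
The optimality conditions are
$$s(l)\ge0,\qquad Hc(l)+o\ge0,\qquad\langle s(l),Hc(l)+o\rangle=0.\tag{3}$$
For any $l$ and $e$, put $\Delta=s(l+e)-s(l)$. Applying (3) at both points gives
$$\langle\Delta,H(e+\Delta)\rangle\le0.\tag{4}$$
Thus $c(\cdot)$ is 2-Lipschitz in the norm $\|c\|_H=\sqrt{c^\top Hc}=\|w[c]-w_A\|$.

*The correction $s(l)$ is small and sparse.* Let $l\in[m,3m]^B$ and $s=s(l)$. By (3) and $\langle s,l\rangle\ge0$,
$$(1-\omega)\|s\|^2\le-\langle s,\ l+Wl+o/h\rangle\le4\omega m\sqrt b\,\|s\|.$$
Consequently,
$$\|s(l)\|\le5\omega m\sqrt b,\qquad\|c(l)\|\le4m\sqrt b,\qquad\|w[c(l)]-w^\circ\|\le2dM_t+R\le3dM_0.\tag{5}$$
At $t=0$, the choice $l=3m\mathbf 1$ therefore gives a state of level $0$.

If $s_i>0$, the residual of $i$ vanishes, so $m\le c_i(l)=-(Wc(l)+o/h)_i$. The vector $Wc(l)+o/h$ has norm at most $5\omega m\sqrt b$. Hence $s(l)$ has at most $25\omega^2b$ nonzero entries.

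If both $l$ and $l+e$ lie in $[m,3m]^B$, then $\Delta$ has at most $50\omega^2b$ nonzero entries. Inequality (4) now gives
$$\|\Delta\|\le\frac{(\sqrt{50}+1)\,\omega\sqrt b}{1-\omega}\|e\|_\infty\le9\omega\sqrt b\,\|e\|_\infty.\tag{6}$$

*The equation to solve.* Let $J=A_t\setminus A_{t+1}$, $J_1=B_{t+1}\setminus B_t$ and $Y=P_VX_B^\top$. Applying $P_V$ to the two expressions for $w[c]$ gives
$$P_V(w_A-w^\circ)=Yc+P_VX_J^\top c_J.$$
The map $P_VX_J^\top:\mathbb R^J\to V$ is invertible. Therefore $c_J$ equals $m$ on $J_1$ and zero on $J\setminus J_1$ exactly when
$$Yc=v:=P_V(w_A-w^\circ)-mP_VX_{J_1}^\top\mathbf 1.$$
We have $h_{t+1}\le2h$ and $|J_1|\le3\eta^3h$. Property (i) at level $t+1$ gives
$$\|P_VX_{J_1}^\top\mathbf 1\|^2\le2h_{t+1}|J_1|\le12\eta b^2\le\omega^2b^2.$$
Together with (2), this yields $\|v\|\le2\omega mb$.

*Solving it.* The support function of $Y[-1,1]^B$ at $\mu\in V$ is $\|X_B\mu\|_1$. By (ii), every $u\in V$ can therefore be written as $Ye$ with $\|e\|_\infty\le4\|u\|/b$. Also $\|Y\|\le2\sqrt b$.

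Start from $l=2m\mathbf 1$. By (iii) and (5), the error $u=v-Yc(l)$ has norm at most $(2+2+10)\omega mb=14\omega mb$. Choose $e$ as above and replace $l$ by $l+e$. The new error is $-Y\Delta$, whose norm is at most $72\omega\|u\|\le\|u\|/2$ by (6).

Repeat this correction. The sup norms of the corrections sum to at most $112\omega m<m$, so by induction all iterates remain in $[m,3m]^B$, where (6) applies. They converge to a point $l^*\in[m,3m]^B$ with $Yc(l^*)=v$.

At $w[c(l^*)]$, the coefficients on $J\setminus J_1$ vanish and those on $B_{t+1}$ are at least $m=M_{t+1}$. The residuals are nonnegative on $B_t$ and zero on $A_t\supseteq J_1$. With (5), this point is a state of level $t+1$.

*The path.* Let $w[c^0]$ be the starting state. By (3), $c(c^0)=c^0$. Since $l^*\le M_t\mathbf 1\le c^0$, the vector $l(\lambda)=(1-\lambda)c^0+\lambda l^*$ is coordinatewise nonincreasing on $[0,1]$.

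Follow $w[c(l(\lambda))]$. Pinned residuals stay zero and reserve residuals stay nonnegative. On the open set of times where a reserve residual is positive, its coefficient equals $l_i(\lambda)$ and is nonincreasing. So the path is legal.

Its Euclidean length is at most $2\|l^*-c^0\|_H=O(dM_0)$. It uses only basis examples, so by (b) its length is $O(d^3M_0)$. ∎

#### Step 6: Turning in constant dimension

In this step $A=A_0$ and $E=E_0$, which has dimension $h_0$.

**Lemma A.5.** *Fix $h_0$. With probability tending to one as $j\to\infty$, uniformly in $d$, the features have the following property. Whenever (a), (b) and (2) hold, and $p,p'\in E$ form an angle of at most $\pi/3$ with $R\le\|p'\|\le\|p\|/4$, the segment from $w_A+p$ to $w_A+p'$ is a legal path of length at most $d^3\|p\|$.*

*Proof.* Write $\hat p,\hat p'$ for the unit directions and put $g=(p-p')/\|p\|$. Then $\langle g,\hat p\rangle\ge3/4$, $\langle g,\hat p'\rangle\ge1/4$ and $\|g\|\le5/4$. For a unit vector $e\in E$ with $\langle e,g\rangle\ge0$, consider
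$$U=\{u\in E:\ \langle u,\hat p\rangle\ge1,\ \langle u,\hat p'\rangle\ge1,\ \langle u,e\rangle\ge1\}.$$
Take a three-dimensional subspace containing $p,p',e$. The set $U$ contains every $u$ whose projection onto this subspace is within distance one of $16g+2e$. That center has norm at most $22$, so the Gaussian measure of $U$ is bounded below by an absolute constant.

Given $X_A$, the $h_0+j$ vectors $u_i=P_Ex_i$, $i\notin A$, are independent standard Gaussians in $E$. Here we use their original signs. Intersections of three half-spaces in $\mathbb R^{h_0}$ have finite VC dimension. By the uniform law of large numbers, with probability tending to one, every such $U$ contains some $u_i$.

Let $G$ be the set of $i\notin A$ with $\langle u_i,\hat p\rangle\ge1$ and $\langle u_i,\hat p'\rangle\ge1$. For every unit $e\in E$, we now have
$$\langle e,g/\|g\|\rangle\le\max\Big\{0,\ \max_{i\in G}\langle e,u_i\rangle\Big\}.$$
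By separation, $p-p'=\sum_{i\in G}a_iu_i$ with $a\ge0$ and $\|a\|_1\le\|p-p'\|$.

The displacement along the segment is thus $-\sum_{i\in G}a_ix_i$ plus a combination of pinned features. Pinned residuals vanish throughout. For $i\in G$, the residuals at the two ends are at least $\|p\|-R$ and $\|p'\|-R$, so they are nonnegative throughout. The segment is legal. By (a) and (b), the pinned coefficients have $\ell_1$ norm $O(d^2\|a\|_1)$, which gives the length bound. ∎

#### Step 7: Assembly

Choose $h_0$ so that Lemma A.3 fails with probability at most $\delta/3$. Then choose $j\ge K+C_1+18$ so that Lemma A.5 fails with probability at most $\delta/3$. Finally take $d$ large enough for Lemma A.2 to fail with probability at most $\delta/3$. None of these events depends on $w_0$, $w^*$ or $\gamma$.

*Going out.* By (1) and (b), a legal path of polynomial length joins $w_0$ to $w_{\rm far}$. In particular, $w_{\rm far}$ has polynomial norm.

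Put $u=w_{\rm far}-w_{[d]}$, so that $\|u\|\ge d^{j-2}/2$. The basis dual to $x_1,\dots,x_d$ consists of multiples of the $\nu_i$, each of norm at most $d$. Expanding $u$ in $x_1,\dots,x_d$ shows that $|\langle u,\nu_i\rangle|\ge d^{-3}\|u\|$ for some $i$.

Project onto the line $F_{[d]\setminus\{i\}}$ and then onto $F_{A_0}$, using (1) both times. This leads to
$$w_{[d]}+\langle u,\nu_i\rangle P_{E_0}\nu_i=:w_{A_0}+p_0.$$
Since $\nu_d\in E_0$, property (d) and (2) give $\|p_0\|\ge d^{-5}\|u\|-2R\ge d^{j-8}$.

*Creating the reserve.* Let $w_{A_0}+p_3$ be a state of level $0$. By (i) and the definition of a state, $R\le M_0\le\|p_3\|\le4dM_0$. Our choice of $j$ gives $\|p_0\|\ge64\|p_3\|$.

Choose $p_1,p_2\in E_0$ with norms $\|p_0\|/4$ and $\|p_0\|/16$, whose directions trisect the angle from $p_0$ to $p_3$. Three applications of Lemma A.5 reach the state of level $0$.

*Coming back.* Apply Lemma A.4 a total of $S$ times. No examples remain pinned, so we reach $w^\circ+X_B^\top c$ with $c>0$ and nonnegative reserve residuals. These residuals are also positive at $w^\circ\in\mathcal P$. The segment to $w^\circ$ is therefore legal.

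The whole path has polynomial length. By Step 3, polynomially many moves take $w_0$ exactly to $w^*$.

*From moves to gradient steps.* A step on example $i$ with rate $\gamma'$ multiplies $r_i$ by $1-\gamma'\|x_i\|^2$. Each move therefore consists of at most $1/(\gamma\|x_i\|^2)$ steps of rate $\gamma$, followed by at most one step of smaller rate. This proves part 1.

Each step is nonexpansive and displaces the origin by at most $\gamma|y_i|\|x_i\|$. Since $\gamma T$ is polynomial, all iterates have polynomial norm, and each step has length at most $\gamma$ times a polynomial. Now omit the polynomially many shortened steps. By nonexpansiveness, the endpoint changes by at most the sum of their lengths. This proves part 2. ∎

### A.2 Proof of Proposition 4.3

Every update is a linear combination of retained features. In the linear Gaussian model, the original model has a nondegenerate Gaussian distribution given the features. It therefore almost surely avoids the stated subspace.

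Under the logistic loss, every update is a nonnegative combination of the vectors $y_ix_i$, which are independent standard Gaussians. By Wendel (1962), they lie in a common half-space through the origin with probability $\Pr(\mathrm{Bin}(n-1,1/2)\le d-1)$. This tends to one when $n\le(2-c)d$. ∎

### A.3 Proof of Proposition 4.4

The statistical dimension of a closed convex cone $D$ is $\operatorname{sd}(D)=\mathbb E\operatorname{dist}(g,D^\circ)^2$, where $g$ is standard Gaussian and $D^\circ$ is the polar cone. It does not depend on the ambient space. We use the following form of Theorem I of Amelunxen et al. (2014).

> Let $D\subseteq\mathbb R^M$, let $\mathcal L$ be a uniform $d$-dimensional subspace, and let $a>0$. If $\operatorname{sd}(D)+d\le M-a$, then $D\cap\mathcal L=\{0\}$. If $\operatorname{sd}(D)+d\ge M+a$, then $D\cap\mathcal L\ne\{0\}$. Each conclusion fails with probability at most $4e^{-a^2/(8M)}$.

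Here $X$ contains all $N$ features. Let $\mathcal R$ and $\mathcal U$ be the retained and deleted indices, let $\mathcal L$ be the column space of $X$, and put $r^*=r(w^*)=-\sigma P_{\mathcal L^\perp}\xi$.

By rotation invariance, $r^*$ has a uniform direction, and given $r^*$, the space $\mathcal L$ is uniform in $(r^*)^\perp$. Flip examples so that $r^*>0$, which preserves this conditional law. We may write $r^*=\lambda|g'|$, where $g'$ is standard Gaussian and $\lambda/\sigma\to\sqrt{1-\alpha}$ in probability.

**The cones.** For $J\subseteq\mathcal R$, let
$$D_J=\{a\in(r^*)^\perp:\ a_{\mathcal R}\ge0,\ a_J=0\}.$$
Taking the polar gives $\operatorname{sd}(D_J)=\mathbb E_g\min_{t\in\mathbb R}\Phi_J(t)$, where
$$\Phi_J(t)=\sum_{i\in\mathcal U}(g_i-t|g'_i|)^2+\sum_{i\in\mathcal R\setminus J}(g_i-t|g'_i|)_+^2.$$
For $t\ge0$, integration in polar coordinates gives
$$\mathbb E(g_1-t|g'_1|)_+^2=\frac{2(1+t^2)}\pi\int_{\arctan t}^{\pi/2}\cos^2\phi\,d\phi=\frac{(1+t^2)\operatorname{arccot}t-t}\pi.$$
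The convex functions $\Phi_\emptyset/N$ converge pointwise in probability to a coercive, strictly convex function whose minimum is attained at some $t\ge0$. Their minima therefore converge to $1-\alpha_c$. These minima are bounded by $\|g\|^2/N$, so they also converge in $L^1$. Hence
$$\operatorname{sd}(D_\emptyset)/N\to1-\alpha_c\quad\text{in probability}.\tag{7}$$

For $t\ge0$, we have $\Phi_J(t)\ge\Phi_\emptyset(t)-\|g_J\|^2$. For $t<0$, the retained sum is at least its value at zero. The deleted sum is at least its value at zero minus the squared component of $g_{\mathcal U}$ along $|g'_{\mathcal U}|$. Taking expectations gives
$$\operatorname{sd}(D_J)\ge\operatorname{sd}(D_\emptyset)-|J|-1.\tag{8}$$

**Part 1.** If $\alpha<\alpha_c$, then (7) and the quoted theorem give $D_\emptyset\cap\mathcal L=\{0\}$ with probability tending to one. Thus no nonzero $z$ satisfies $X_{\mathcal R}z\ge0$. In particular, the retained features span $\mathbb R^d$.

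By Stiemke's theorem of the alternative, there is a strictly positive $v$ with $X_{\mathcal R}^\top v=0$. Set $q_i\propto v_i/r_i^*$. Then $\sum_iq_ir_i^*x_i=0$, so $w_q=w^*$.

**Part 2.** Put $\beta=\alpha-\alpha_c>0$, and choose $\varphi\in(0,\beta/4]$ with $\varphi\log(e/\varphi)<\beta^2/64$. By (7) and (8), with probability tending to one, every $J$ with $|J|\le\varphi N$ satisfies $\operatorname{sd}(D_J)+d\ge N+\beta N/2$.

Condition on such an $r^*$. Each of these cones meets $\mathcal L$ nontrivially, except with probability $4e^{-\beta^2N/32}$. There are at most $e^{\beta^2N/64}$ sets $J$, so with probability tending to one they all do.

Suppose that $q$ is spanning and $\|w_q-w^*\|<c\sigma$. Let $J=\{i\in\mathcal R:r_i(w_q)\le0\}$. With probability tending to one, $\|X\|\le3\sqrt N$, and then $\|r(w_q)-r^*\|^2\le9c^2\sigma^2N$. Hence
$$|J|\le\#\{i:r_i^*\le\sqrt c\,\sigma\}+9cN.$$
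The right side does not depend on $q$. For small $c=c(\alpha,\kappa)$, it is at most $\varphi N$ with probability tending to one.

Take a nonzero $a=Xz\in D_J$. Stationarity of $w_q$ gives
$$0=\sum_{i\in\mathcal R\setminus J}q_i\,r_i(w_q)\,a_i.$$
In this sum the residuals are positive and $a_i\ge0$. Since also $a_J=0$, we get $\langle x_i,z\rangle=0$ on the whole support of $q$. As $q$ is spanning, $z=0$, a contradiction. ∎

## Appendix B: Consequences for Verification

**Steering.** In the setting of Proposition 4.2, prescribing the initialization, capping the learning rate and replaying exactly do not prevent recovery of the original model. The construction does need a long and highly nonuniform schedule. It does not apply to a verifier who fixes the batch sequence, or who limits the run to the length of ordinary training.

**Reweighting.** A verifier could allow only a fixed spanning distribution and require convergence to its minimizer. In the setting of Proposition 4.4, this prevents recovery when $\alpha>\alpha_c(\kappa)$. When $\alpha<\alpha_c(\kappa)$, the verifier must also restrict the distribution itself.
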